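# Exact Degree Exponents for Nonparametric Neighborhood Selection in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing spline ANOVA (SS ANOVA) models allow neighborhood selection with variables of any type. We determine how the sample size needed for this task grows with the maximum degree $d$. We consider pairwise models on $p\ge d^3$ nodes of finitely many types, each carried by a positive fraction of the nodes, with compact ranges and Hölder continuous kernels. The norm bounds on the components and the $L_2$ size of the edges to be detected are fixed. The minimax sample size is then $\exp\{(\gamma+o(1))d\}\log p$, and we give a formula for $\gamma$ in terms of the kernels. The lower bound holds even for forests. For cubic splines with interaction norms at most $B$, the exponent tends to $\sqrt{31/30}\,B$ as the edge size decreases. For smooth rotation-invariant kernels on the circle and small enough edge size, the exact order is $d^N\log p$ whenever the largest order $N$ to which a log odds ratio can vanish is finite. We evaluate $N$ exactly for trigonometric polynomials and asymptotically for the Poisson and periodic Gaussian kernels. The upper bounds use exhaustive search.

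**Keywords:** minimax lower bound, mixed data, reproducing kernel Hilbert space, sample complexity, smoothing spline ANOVA

## 1. Introduction

An undirected graphical model records which pairs among $p$ random variables are dependent given all the others. Neighborhood selection recovers the graph from conditional distributions of low dimension. Its difficulty depends on the maximum degree $d$, because many neighbors acting together can confine a variable to a small part of its range.

Dong and Wang (2022) developed neighborhood selection for SS ANOVA models. Each variable has its own range and reproducing kernel Hilbert space (RKHS), and an edge is a nonzero interaction in a tensor product space. Their Corollary 1 gives an $L_2$ convergence rate for the interactions. The graph is fixed in that result, and the constants depend on density bounds that deteriorate with the degree. They observed lower sensitivity on denser graphs in simulations and left selection consistency open. We ask how large the degree can be before every method fails in their model.

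For discrete variables, Santhanam and Wainwright (2012) proved that exponential growth in $d$ is necessary. Vuffray et al. (2016), Klivans and Meka (2017), and Wu et al. (2019) gave exponential upper bounds with larger exponents. For continuous variables, Sun et al. (2015), Suggala et al. (2017), and Fan et al. (2026) obtained guarantees under incoherence or restricted curvature conditions, whose constants may themselves depend on $d$.

Two papers are closest to ours. Shah et al. (2021) proved that $\exp\{O(d)\}\log p$ observations suffice for finite-dimensional families on intervals, including polynomial and trigonometric ones, without incoherence conditions. Smedira et al. (2026), following the asymptotic analysis of Pabbaraju et al. (2023), gave bounds for polynomial log densities that are polynomial in $p$ and in the size of the coefficients. They posed lower bounds for continuous families as an open question. Neither paper gives a matching lower bound or treats infinite-dimensional interactions.

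This paper makes three contributions, with the norm bounds and the edge size held fixed. First, we find the exact exponential rate in $d$ for general compact ranges and Hölder continuous kernels, separately for each pair of variable types. Second, for smooth rotation-invariant kernels on the circle with a finite order of vanishing, we find the sample size up to a constant factor. It is a power of $d$ times $\log p$. Third, we evaluate these exponents for standard kernels, including the cubic spline kernel of Dong and Wang (2022). To our knowledge, neither exponent was previously known for a nonparametric pairwise model.

Section 2 defines the problem and the exponents. Section 3 describes the selection rules, and Section 4 states the bounds. Section 5 gives examples and Section 6 concludes. Proofs are in the Appendix.

## 2. Neighborhood Selection with Bounded Degree

We first specify the model and then introduce the quantities that determine the sample size.

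### 2.1 Notation and Pairwise SS ANOVA Model

Each node has a known type from a fixed finite list. A type $s$ consists of:

- a compact subset $\mathcal X_s$ of a Euclidean space;
- a reference probability measure $dx$ on $\mathcal X_s$ with full support;
- an RKHS $\mathcal H_{(s)}\ne\{0\}$ of real functions with mean zero, whose kernel $R_s$ is Hölder continuous.

Intervals, finite sets, circles, and spheres are all allowed. We write $\|\cdot\|$ for RKHS norms and $\|\cdot\|_2$ for $L_2$ norms under the reference measures. Let
$$\kappa=\max_s\max_x R_s(x,x)^{1/2}.$$
Then $|h(x)|\le\kappa\|h\|$, and $\|\eta(\cdot,y)\|\le\kappa\|\eta\|$ for $\eta\in\mathcal H_{(s)}\otimes\mathcal H_{(t)}$. Closed balls of these spaces are uniformly Hölder and compact in the supremum norm. Their metric entropy at scale $\tau$ is bounded by a power of $1/\tau$.

The pairwise model is
$$f(\boldsymbol x)\propto\exp\Big\{\sum_{j=1}^p\eta_j(x_j)+\sum_{j<k}\eta_{jk}(x_j,x_k)\Big\},\tag{1}$$
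where each component lies in the RKHS or tensor product space of its nodes. The edges are the pairs with $\eta_{jk}\neq0$. The conditional densities of (1) follow model (3)–(5) of Dong and Wang (2022).

Fix $B>0$, $B_0\ge\kappa B$, and $\varepsilon>0$, and put $K=B/\varepsilon$. Let $\mathcal P(p,d)$ contain the densities (1) with maximum degree at most $d$, $\|\eta_j\|\le B_0$, and $\|\eta_{jk}\|\le B$. The interactions to be detected between types $s$ and $t$ form the set
$$\mathcal A_{st}=\{\eta\in\mathcal H_{(s)}\otimes\mathcal H_{(t)}:\|\eta\|\le B,\ \|\eta\|_2\ge\varepsilon\}.$$

A selection rule *succeeds* if, among the pairs of nodes of types $s$ and $t$, it selects every pair with $\eta_{jk}\in\mathcal A_{st}$ and no pair with $\eta_{jk}=0$. Weaker edges may be present and may be classified either way. Let $n^*_{st}(p,d)$ be the smallest number of i.i.d. observations with which some rule succeeds with probability at least $2/3$ for every $f\in\mathcal P(p,d)$.

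The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $p$, $d$, $n$, or $f$.

### 2.2 Depth of an Interaction

For a base point $o=(x_0,y_0)$, the log odds ratio of $\eta$ is
$$\eta^o(x,y)=\eta(x,y)-\eta(x,y_0)-\eta(x_0,y)+\eta(x_0,y_0).$$
Since $\eta$ is orthogonal in $L_2$ to additive functions, $\|\eta^o\|_2\ge\|\eta\|_2$. Define the *depth*
$$\Gamma_{st}=\sup_{\eta,o,u,v}\ \inf_{(x,y):\,\eta^o(x,y)\ne0}\{u(x_0)-u(x)+v(y_0)-v(y)\}.\tag{2}$$
The supremum is over $\eta\in\mathcal A_{st}$, all base points, and $u,v$ in the unit balls of $\mathcal H_{(s)}$ and $\mathcal H_{(t)}$. The functions $u$ and $v$ represent the combined effect of the other neighbors. Thus (2) measures how strongly those neighbors can suppress the region in which an edge is visible.

The corresponding quantity for one variable is
$$\Delta_s=\sup_{h,x_0,u}\ \inf_{x:\,h(x)\neq h(x_0)}\{u(x_0)-u(x)\},$$
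where $h,u\in\mathcal H_{(s)}$, $h\ne0$, and $\|u\|\le1$.

**Proposition 1** *Suppose $\mathcal A_{st}$ is nonempty.*

*(a) $\Gamma_{st}$ depends on $B$ and $\varepsilon$ only through $K$. It is nonnegative, nondecreasing in $K$, and tends to $\Delta_s+\Delta_t$ as $K\to\infty$.*

*(b) $\Delta_s\le\max_{x,x'}\|R_s(x,\cdot)-R_s(x',\cdot)\|$. Equality holds if, for every nonempty open $O\subseteq\mathcal X_s$, some nonzero element of $\mathcal H_{(s)}$ is constant outside $O$.*

*(c) $\Delta_s=0$ if no nonzero element of $\mathcal H_{(s)}$ is constant on a nonempty open subset of $\mathcal X_s$.*

### 2.3 Order of an Interaction on the Circle

When the depth is zero, a finer quantity is needed. Let type $s$ be the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ with the uniform measure and the kernel
$$R_s(x,y)=\sum_{\nu\ne0}\mu_{|\nu|}e^{i\nu(x-y)},\qquad \mu_1>0,\quad\mu_1\ge\mu_2\ge\cdots\ge0,\tag{3}$$
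where $\mu_\nu$ decays faster than every power of $\nu$. Closed RKHS balls are then compact in every space $C^l$. The set $\mathcal A_{ss}$ is nonempty exactly when $K\ge1/\mu_1$. Define the *order*
$$N=\sup\{\text{order of vanishing of }\eta^o\text{ at }o:\ \eta\in\mathcal A_{ss},\ o\in\mathbb T^2\}.\tag{4}$$

**Proposition 2** *Suppose $\mathcal A_{ss}$ is nonempty.*

*(a) If $\mu_\ell>0$ and $K\ge1/\mu_\ell$, then $N\ge4\ell$. Equality holds if also $\mu_{\ell+1}=0$.*

*(b) Let $\mu_\nu=\exp(-2a\nu^\beta)$ with $a>0$ and $\beta\ge1$. Then $N<\infty$, and as $K\to\infty$,*
$$N\sim4\Big(\frac{\log K}{2a}\Big)^{1/\beta}\quad(\beta>1),\qquad N\sim\frac{\log K}{\rho(a)}\quad(\beta=1),$$
*where $\rho(a)=2\sum_{l\ge0}\log\coth\{(2l+1)\pi^2/(4a)\}$.*

## 3. Algorithms

Both rules use the kernels and the values of $B$, $B_0$, $\varepsilon$, and $d$. Their purpose is to show that the lower bounds are attained. They search over all neighborhoods and are not computationally efficient.

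### 3.1 Tests Between Conditional Densities

Fix nodes $j,k$ of types $s,t$. Write $x=x_j$, $y=x_k$, and $z$ for the other coordinates. The conditional density of the pair is
$$q(x,y|z)\propto\exp\{F_j(x,z)+F_k(y,z)+\eta_{jk}(x,y)\},\tag{5}$$
where $\|F_j(\cdot,z)\|$ and $\|F_k(\cdot,z)\|$ are at most $L=B_0+\kappa Bd$. Let $\mathcal Q_0$ and $\mathcal Q_1$ contain the densities (5) that arise from $\mathcal P(p,d)$ with $\eta_{jk}=0$ and with $\eta_{jk}\in\mathcal A_{st}$, respectively.

Fix $\delta>0$, and let $c_\delta$ be the constant in Lemma 2 of the Appendix. Define $\tau$ by $e^\tau-1=\tanh(c_\delta/2)/4$. For $q_0\in\mathcal Q_0$ and $q_1\in\mathcal Q_1$, put
$$\psi=\operatorname{sign}(q_1-q_0)\,1\{|\log(q_1/q_0)|\ge c_\delta\},\qquad T=\psi-\frac12\iint\psi\,(q_0+q_1)\,dx\,dy.\tag{6}$$

**Algorithm 1**

1. Choose $\tau$-nets $\mathcal N_0\subseteq\mathcal Q_0$ and $\mathcal N_1\subseteq\mathcal Q_1$ of smallest size for the distance $\|\log q-\log q'\|_\infty$.
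2. Say that $q_1$ beats $q_0$ if the sample average of $T$ is positive.
3. Select $\{j,k\}$ if some member of $\mathcal N_1$ beats every member of $\mathcal N_0$.

Combining tests between the points of a net is due to Le Cam (1973) and Birgé (1983). The statistic (6) uses only the region where two candidates differ by a fixed factor. This lets $\tau$ stay constant although that region may have exponentially small probability.

### 3.2 A Corrected Score Statistic

Now let $j,k$ be circular nodes with kernel (3). Suppose that $N<\infty$ and that all other types have finite ranges. Put $m=N-2$ and $r=2\pi/\lceil\sqrt d\,\rceil$.

The function $\eta^o$ is the double integral of $h=\partial_1\partial_2\eta$ from $o$. Hence, for $\eta\in\mathcal A_{ss}$, the function $h$ nowhere vanishes to order greater than $m$. By compactness there is $c_0>0$ with $\max_{|\alpha|\le m}|\partial^\alpha h|\ge2c_0$ everywhere, for all such $h$.

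Cover these functions by finitely many closed $C^m$ balls of radius $c_0$ centered among them. Intersect each ball with $\{\partial_1\partial_2\eta:\|\eta\|\le B\}$. This gives compact convex sets $\mathcal C_1,\dots,\mathcal C_I$, independent of $p$ and $d$, whose members satisfy
$$\max_{|\alpha|\le m}|\partial^\alpha h(o)|\ge c_0\quad\text{for all }o\in\mathbb T^2.\tag{7}$$

Let $\mathcal G_j$ contain the functions $\partial_j(\zeta_j+\sum_{l\in S}\zeta_{jl})$ with $|S|\le d$. Here $\zeta_j$ and $\zeta_{jl}$ range over smallest $d^{-m-1}$-nets, in the seminorm $\|\partial_j\cdot\|_\infty$, inside the balls of radii $B_0$ and $B$. Define the test functions
$$\Phi=\{\phi\in C^2(\mathbb T^2):\|\partial^\alpha\phi\|_\infty\le r^{-|\alpha|}\text{ for }|\alpha|\le2\}.$$
Functions on $\mathbb T^2$ are evaluated at $(x_j,x_k)$. Split the sample into two halves, and let $P_n$ denote the average over the first. Let $c_1$ be the constant in Lemma 3.

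**Algorithm 2**

1. Let $\hat\sigma_j$ minimize $P_n(g^2/2+\partial_jg)$ over $g\in\mathcal G_j$, and define $\hat\sigma_k$ likewise.
2. For each $i\le I$, choose $\hat\phi_i\in\Phi$ that maximizes $\min_{h\in\mathcal C_i}P_n(\phi h)$ to within $c_1r^m/4$.
3. Select $\{j,k\}$ if, for some $i$, the average of $W(\hat\phi_i)$ over the second half exceeds $c_1r^m/4$, where
$$W(\phi)=\partial_j\partial_k\phi+\hat\sigma_j\partial_k\phi+\hat\sigma_k\partial_j\phi+(\hat\sigma_j\hat\sigma_k+\partial_k\hat\sigma_j+\partial_j\hat\sigma_k)\phi.\tag{8}$$

Step 1 is score matching (Hyvärinen, 2005). Step 2 follows the saddle point approach to convex hypotheses (Goldenshluger et al., 2015). The bias of (8) is a product of two estimation errors, as in doubly robust estimation (Chernozhukov et al., 2018). Yu et al. (2020) studied bias-corrected score matching for parametric graphical models.

## 4. Theoretical Analysis

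Throughout, the types and the numbers $B$, $B_0$, and $\varepsilon$ are fixed. We use two conditions.

**Condition 1** *The set $\mathcal A_{st}$ is nonempty, $p\ge d^3$, and each type is carried by at least $\theta p$ nodes for a fixed $\theta>0$.*

**Condition 2** *Type $s$ is the circle with kernel (3), and every other type has a finite range. If $\mu_2>0$, then $K\ge1/\mu_2$.*

Condition 1 leaves room for many disjoint copies of a hard subgraph. Condition 2 is needed only for the second theorem.

**Theorem 1** *Under Condition 1, as $d\to\infty$ and uniformly in $p$,*
$$n^*_{st}(p,d)=\exp\{(\kappa B\,\Gamma_{st}+o(1))\,d\}\,\log p.$$
*The lower bound holds even if the graph is known to be a forest.*

**Theorem 2** *Assume Condition 1 with $t=s$, and Condition 2. If $N<\infty$, then for all sufficiently large $d$,*
$$c\,d^N\log p\le n^*_{ss}(p,d)\le C\,d^N\log p.$$
*If $N=\infty$, then $n^*_{ss}(p,d)/\log p$ grows faster than every power of $d$. The lower bounds hold even for forests in which every edge has $L_2$ norm at least $\varepsilon$.*

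**Corollary 1** *Assume Condition 1 and $\gamma=\kappa B\Gamma_{st}>0$. Fix $\delta\in(0,1)$ and let $d$ be sufficiently large. A rule that succeeds with probability at least $2/3$ throughout $\mathcal P(p,d)$ exists if*
$$d\le(1-\delta)\gamma^{-1}\log(n/\log p).$$
*No such rule exists if $d\ge(1+\delta)\gamma^{-1}\log(n/\log p)$. In that case, no estimator achieves $\max_{j<k}\|\hat\eta_{jk}-\eta_{jk}\|_2<\varepsilon/2$ with probability at least $2/3$ throughout $\mathcal P(p,d)$.*

Corollary 1 limits every extension of the interaction rate of Dong and Wang (2022) that is uniform over $\mathcal P(p,d)$, whatever loss, penalty, or tuning is used. The limit is a sharp threshold for selection.

## 5. Examples

### 5.1 Cubic Splines

For continuous variables, Dong and Wang (2022) use the mean-zero functions in $W_2^2[0,1]$, with $\|h\|^2=(\int h')^2+\int(h'')^2$. The kernel is
$$R(x,y)=k_1(x)k_1(y)+k_2(x)k_2(y)-k_4(|x-y|),$$
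where $k_1(x)=x-\frac12$, $k_2(x)=\frac12(x^2-x+\frac16)$, and $k_4(x)=\frac1{24}\{x^2(1-x)^2-\frac1{30}\}$.

**Proposition 3** *For this type, $\max_xR(x,x)=31/120$ and $\Delta_s=1$. As $K\to\infty$, $2-\Gamma_{ss}\asymp K^{-1/4}$.*

If all nodes are of this type, the exponent in Theorem 1 is therefore
$$\gamma=\sqrt{31/30}\;B\,\{1-\Theta(K^{-1/4})\}.$$

### 5.2 Mixed Data

A nominal variable with $\ell$ levels, the uniform measure, and kernel $1\{x=y\}-1/\ell$ has $\Delta_s=\sqrt2$. A space of real analytic functions on an interval or a sphere has $\Delta_s=0$.

Suppose binary and cubic spline nodes are both present, the combination of ranges in the hemodialysis study of Dong and Wang (2022). With the kernels above, $\kappa=1/\sqrt2$, and Proposition 1 gives the following limits.

| Types of the two endpoints | Limit of $\gamma/B$ as $K\to\infty$ |
|---|---|
| spline, spline | $\sqrt2$ |
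| spline, binary | $1+1/\sqrt2$ |
| binary, binary | $2$ |

The first entry exceeds $\sqrt{31/30}$. Binary nodes make edges between continuous nodes harder to find, because under this scaling they exert a stronger effect at the same norm.

### 5.3 Circular Data

Let all nodes be circular. For trigonometric polynomials of degree $\ell$ and $K\ge1/\mu_\ell$, the sample size has exact order $d^{4\ell}\log p$. The case $\ell=1$ is the torus graph model of Klein et al. (2020), with order $d^4\log p$.

The Poisson kernel ($\beta=1$) and the periodic Gaussian kernel ($\beta=2$) have infinite-dimensional spaces. For large fixed $K$, their sample sizes are still powers of $d$ times $\log p$. As $K\to\infty$, the powers are asymptotic to $\log K/\rho(a)$ and $\sqrt{8\log K/a}$, respectively.

## 6. Conclusion

With the norm bounds and the edge size fixed, the kernels determine how the cost of neighborhood selection grows with the degree. The depth gives the exponential rate for general mixed data. For the circular models of Theorem 2, a finite order gives the exact polynomial rate.

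Edge size is measured under the reference measure, as in the $L_2$ bound of Dong and Wang (2022). Measuring it under the unknown distribution would define a different problem. We have not determined whether their estimator, or any computationally efficient one, attains these exponents. The exact polynomial order on ranges with a boundary also remains open.

## Appendix A. Proofs

**Proof of Proposition 1:** (a) The infimum in (2) is unchanged when $\eta$ is rescaled, and a nonzero $\eta$ has a multiple in $\mathcal A_{st}$ exactly when $\|\eta\|\le K\|\eta\|_2$. This gives the dependence on $K$ and the monotonicity. Taking $u=v=0$ gives $\Gamma_{st}\ge0$.

Fix $\eta,o,u,v$ and $\delta>0$. Choose $y_1$ with $\eta^o(\cdot,y_1)\not\equiv0$. This function equals $h-h(x_0)$ for $h=\eta(\cdot,y_1)-\eta(\cdot,y_0)\in\mathcal H_{(s)}$. Hence some $x_1$ has $\eta^o(x_1,y_1)\ne0$ and $u(x_0)-u(x_1)<\Delta_s+\delta$. The same argument for $\eta^o(x_1,\cdot)$ gives $y_2$ with $\eta^o(x_1,y_2)\neq0$ and $v(y_0)-v(y_2)<\Delta_t+\delta$. Thus $\Gamma_{st}\le\Delta_s+\Delta_t$.

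Conversely, any nonzero product $h\otimes g$ has a multiple in $\mathcal A_{st}$ once $K$ is large. Its log odds ratio is $\{h(x)-h(x_0)\}\{g(y)-g(y_0)\}$, so the infimum in (2) is the sum of the two univariate infima. This proves the limit.

(b) The reproducing property gives the bound. For equality, let $x_0,x_1$ attain the maximum, and let $u$ be the unit vector along $R_s(x_0,\cdot)-R_s(x_1,\cdot)$. Take $h$ constant outside a shrinking neighborhood of $x_1$.

(c) Under the assumption, $x_0$ lies in the closure of $\{x:h(x)\ne h(x_0)\}$, so every infimum is at most zero. □

**Proof of Proposition 2:** By rotation invariance, take $o=(0,0)$.

(a) Let $h$ be $(1-\cos x)^\ell$ minus its mean. Then $\eta=h\otimes h$ has $\|\eta\|\le\|\eta\|_2/\mu_\ell$, and $\eta^o$ vanishes to order $4\ell$. If $\mu_{\ell+1}=0$, then for every $\eta\in\mathcal A_{ss}$ the function $e^{i\ell(x+y)}\eta^o$ is a nonzero polynomial in $(e^{ix},e^{iy})$ of total degree at most $4\ell$. It vanishes to order at most $4\ell$.

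(b) The domain $S_b=\{z\in\mathbb C:|\operatorname{Im}z|<b\}/2\pi\mathbb Z$ is conformally an annulus. Its positive Green function with pole at $0$ is
$$g_b(z)=\sum_{l\in\mathbb Z}\log\Big|\coth\frac{\pi(z-2\pi l)}{4b}\Big|.$$
On $(0,2\pi)$ this function is convex and symmetric, so its minimum there is $g_b(\pi)=\rho(b)$. Since $\int_0^\infty\log\coth t\,dt=\pi^2/8$, a Riemann sum gives $\rho(b)\sim b/2$ as $b\to\infty$.

The pluricomplex Green function of a product domain is the maximum of those of its factors (Edigarian, 1997). Consequently, if $F$ is holomorphic on $S_b^2$, $|F|\le1$, and $F$ vanishes to order $l$ at the origin, then
$$|F(x,y)|\le\exp[-l\min\{g_b(x),g_b(y)\}].$$
Put $\Lambda(b)=\sum_{\nu\ne0}\mu_{|\nu|}e^{2b|\nu|}$. When this is finite, the Cauchy–Schwarz inequality shows that each $\eta\in\mathcal A_{ss}$ extends to $S_b^2$ with $|\eta^o|\le4B\Lambda(b)$. Also $|\eta^o|\ge\varepsilon$ at some real point. Therefore
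$$N\le\log\{4K\Lambda(b)\}/\rho(b)<\infty.\tag{9}$$

Let $\beta>1$, $\ell=\{\log K/(2a)\}^{1/\beta}$, and $b=a\beta\ell^{\beta-1}$. Every term of $\Lambda(b)$ is at most $e^{2b\ell}/K$. The terms with $a|\nu|^{\beta-1}\ge2b$ are at most $e^{-2b|\nu|}$. Hence $K\Lambda(b)=O(\ell e^{2b\ell})$, and (9) gives $N\le(4+o(1))\ell$. Part (a) gives $N\ge4\lfloor\ell\rfloor$.

Let $\beta=1$. Applying (9) for each $b<a$ gives $\limsup N/\log K\le1/\rho(a)$. For the converse, fix $b>a$ and $\delta>0$, and put
$$w(z)=\prod_{l\in\mathbb Z}\tanh^2\frac{\pi(z-2\pi l)}{4b}.$$
This function is holomorphic and bounded by one on $S_b$, and is nonnegative on the real line. It has a double zero at $0$, and $w(\pi)=e^{-2\rho(b)}$.

The Fourier coefficients of $w^l$ are at most $e^{-b|\nu|}$ in modulus, so $h_l=w^l-\int w^l$ has norm bounded uniformly in $l$. Comparing small fixed arcs around $0$ and $\pi$ gives $\|h_l\|_2\ge ce^{-(2\rho(b)+\delta)l}$, with $c$ independent of $l$. The log odds ratio of $h_l(x)\cos y$ vanishes to order $2l+2$. Hence $N\ge2\log K/\{2\rho(b)+\delta\}-O(1)$. Let $\delta\downarrow0$ and $b\downarrow a$. □

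**Proof of Proposition 3:** We have $R(x,x)=k_1(x)^2+k_2(x)^2+1/720$. This is largest at the endpoints, where it equals $1/4+1/144+1/720=31/120$. With $t=|x-y|$,
$$\|R(x,\cdot)-R(y,\cdot)\|^2=t^2+\frac{t^2(x+y-1)^2}4+\frac{t^2(1-t)^2}{12}\le t^2\Big\{1+\frac{(1-t)^2}3\Big\}.$$
It follows that
$$\|R(x,\cdot)-R(y,\cdot)\|\le1-\tfrac56(1-t),\tag{10}$$
with equality at $t=1$. Proposition 1(b) gives $\Delta_s=1$.

In the rest of this proof the constants are absolute. For $0<w<1$, let $h$ be $(x-1+w)_+^2$ minus its mean. Then $\|h\|^2=w^4+4w$ and $\|h\|_2^2=w^5/5-w^6/9$. So $h\otimes h$ has a multiple in $\mathcal A_{ss}$ when $w=CK^{-1/4}$. Taking $o=(0,0)$ and $u=v=-k_1$ gives $\Gamma_{ss}\ge2-2w$.

Conversely, suppose an infimum in (2) is at least $2-w$, with $w<1/3$. By (10), $\eta^o(x,y)\ne0$ forces both $|x-x_0|$ and $|y-y_0|$ to be at least $1-6w/5$. Thus $\eta^o$ vanishes outside a corner square of side $6w/5$. Integrating twice in each variable from the inner sides of this square gives
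$$\varepsilon\le\|\eta^o\|_2\le Cw^4\|\partial_1^2\partial_2^2\eta\|_2\le Cw^4B.$$
Hence $w\ge cK^{-1/4}$. □

We next prove four lemmas, followed by the theorems and the corollary. The first lemma is the standard chi-square bound for a mixture of alternatives (Ingster and Suslina, 2003).

**Lemma 1** *Assume Condition 1 and let $d$ be large. Let $Q_0$ be a model (1) on at most $2d^2$ nodes that satisfies the degree and norm bounds. Suppose it has two nonadjacent nodes $X,Y$ of types $s,t$, with zero main effects and degrees at most $d-1$. Then for every $\eta\in\mathcal A_{st}$ and every $o$,*
$$n^*_{st}(p,d)\ge\frac{c\log p}{E_{Q_0}\{\eta^o(X,Y)^2\}}.$$

Proof: Let $Q_1\propto e^{\eta^o(x,y)}Q_0$. This adds the interaction $\eta$ and two main effects of norm at most $\kappa B\le B_0$, so $Q_1$ also satisfies the bounds. Since $|\eta^o|\le4\kappa^2B$,
$$\chi^2(Q_1,Q_0)=\frac{\operatorname{Var}_{Q_0}(e^{\eta^o})}{(E_{Q_0}e^{\eta^o})^2}\le CE_{Q_0}(\eta^o)^2.$$

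Place $J=\lfloor\theta p/(2d^2)\rfloor\ge\theta p^{1/3}/4$ independent copies of $Q_0$ on disjoint nodes. Leave the other nodes isolated, with zero main effects, and call this model $f_0$. Let $f_l$ replace the $l$th copy by $Q_1$. Independence of the copies gives
$$\chi^2\Big(\frac1J\sum_{l=1}^Jf_l^{\otimes n},f_0^{\otimes n}\Big)=\frac{\{1+\chi^2(Q_1,Q_0)\}^n-1}{J}.$$

A rule with the required success probability selects one of the $J$ distinguished pairs with probability at most $1/3$ under $f_0$, and at least $2/3$ under the mixture. Total variation distance is at most half the square root of chi-square divergence, so the last display exceeds $1/4$. Thus $n\chi^2(Q_1,Q_0)\ge\log(1+J/4)\ge c\log p$. □

**Lemma 2** *For each $\delta>0$ there is $c_\delta>0$, independent of $p$ and $d$, such that for all $q_0\in\mathcal Q_0$, $q_1\in\mathcal Q_1$, and $z$,*
$$\iint1\{|\log(q_1/q_0)|\ge c_\delta\}\,q_1\,dx\,dy\ge c_\delta e^{-L(\Gamma_{st}+\delta)}.$$

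Proof: Consider a triple $(\eta,u,v)$ with $\eta\in\mathcal A_{st}$ and $u,v$ in the unit balls. Put
$$U(x,y)=\max u-u(x)+\max v-v(y).$$
Let $x_0$ and $y_0$ maximize $u$ and $v$. By (2), some $(x_1,y_1)$ has $\eta^o(x_1,y_1)\ne0$ and $U(x_1,y_1)<\Gamma_{st}+\delta$. Both parts of $U$ are nonnegative, so $U<\Gamma_{st}+\delta$ at all four points $(x_i,y_l)$, $i,l\in\{0,1\}$.

By continuity there are open sets $O_i\ni x_i$ and $O_l'\ni y_l$, and a number $c>0$, such that
$$\Big|\sum_{i,l}(-1)^{i+l}\eta(x_i',y_l')\Big|\ge4c,\qquad U(x_i',y_l')<\Gamma_{st}+\delta\tag{11}$$
for all $x_i'\in O_i$ and $y_l'\in O_l'$. They can be chosen so that (11) persists for all triples in a supremum norm neighborhood of $(\eta,u,v)$. The set of triples is compact. A finite subcover therefore gives one $c>0$ such that every triple has four sets satisfying (11), each of measure at least $c$.

Apply this to the interaction $\eta$ of $q_1$, with $u=F_j(\cdot,z)/L$ and $v=F_k(\cdot,z)/L$ also taken from $q_1$. For fixed $z$, the function $\log(q_1/q_0)$ is $\eta$ plus an additive function of $x$ and $y$. It therefore satisfies the first inequality in (11).

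Draw the four points independently from the reference measures restricted to the four sets. At least one of the four corners has $|\log(q_1/q_0)|\ge c$. Hence this inequality holds on at least a quarter of some rectangle $O_i\times O_l'$, which is a set of measure at least $c^2/4$. On that rectangle, (5) gives
$$q_1\ge\exp(-2\kappa^2B-LU)\ge\exp\{-2\kappa^2B-L(\Gamma_{st}+\delta)\}.$$
Take $c_\delta=\min(c,\,e^{-2\kappa^2B}c^2/4)$. □

**Lemma 3** *In the setting of Section 3.2, there is $c_1>0$ such that for all large $d$, all $f\in\mathcal P(p,d)$, all circular nodes $j\neq k$, and all $i\le I$,*
$$\sup_{\phi\in\Phi}\min_{h\in\mathcal C_i}E(\phi h)\ge c_1r^m.$$

Proof: Sion's (1958) theorem allows the supremum and minimum of a continuous bilinear function on two convex sets to be exchanged when one set is compact. It therefore suffices to construct a suitable $\phi$ for each $h\in\mathcal C_i$.

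Partition $\mathbb T^2$ into squares of side $r$. For a square $S$ with lower left corner $o$, write $h(o+rw)=P(w)+O(r^{m+1})$ on $w\in[0,1]^2$, where $P$ is the Taylor polynomial of degree $m$. By (7), some coefficient of $P$ has modulus at least $cr^m$. Equivalence of norms on polynomials of degree at most $m$ gives
$$\|P\|_\infty\ge cr^m,\qquad\|\nabla P\|_\infty\le C\|P\|_\infty.$$
For large $d$, each $S$ thus contains a square $S'$ of side $cr$ on which $h$ has one sign and $|h|\ge cr^m$.

On each $S'$ place a rescaled copy of a fixed nonnegative smooth bump, multiplied by the sign of $h$. A small constant multiple $\phi$ of their sum belongs to $\Phi$. We have $\phi h\ge0$, and the uniform average of $\phi h$ over every $S$ is at least $cr^m$.

Now fix $z$ and let $q$ be the conditional density (5). The Hessian of $\log q$ has operator norm at most $C_1d$ for a constant $C_1$. Integration by parts gives
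$$\iint|\nabla\log q|^2q=-\iint(\partial_1^2\log q+\partial_2^2\log q)\,q\le2C_1d.$$
By Markov's inequality, the squares that meet $\{|\nabla\log q|^2\le4C_1d\}$ have total probability at least $1/2$. On each of them $|\nabla\log q|\le C\sqrt d$, so $\max q/\min q\le C$. Hence $E(\phi h\mid z)\ge cr^m$. Average over $z$. □

The use of small boxes on which a conditional density is nearly constant appears in Smedira et al. (2026). They take one box at the mode. The exact exponent here comes from taking boxes of side $d^{-1/2}$ that carry half of the probability.

**Lemma 4** *Assume the conditions of Theorem 2 with $N<\infty$. Let $\sigma_j=\partial_j\log f$, and let $\|\cdot\|_f$ be the $L_2(f)$ norm. Suppose the first half of the sample has size $n\ge C_*d^N\log p$, where $C_*\ge1$. With probability at least $1-2p^{-2}$, every circular node satisfies*
$$\|\hat\sigma_j-\sigma_j\|_f^2\le C(C_*^{-2/3}r^m+d^{-2m}),$$
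*where $C$ does not depend on $C_*$.*

Proof: By Proposition 2(a), either $\mu_2=0$ and $m=2$, or $m\ge6$. In the first case the spaces are finite-dimensional, and each net used in $\mathcal G_j$ has log cardinality at most $C\log d$. In the second case it has log cardinality at most $C\sqrt d$. Indeed, a bounded set in $C^l(\mathbb T^2)$ has supremum norm entropy $O(\tau^{-2/l})$ (Kolmogorov and Tikhomirov, 1959), and $l$ may be taken arbitrarily large.

Put $\omega=n^{-1}\log(p^2\sum_j|\mathcal G_j|)$. Then $\omega\le Cd^{-3}/C_*$ in the first case and $\omega\le Cd^{-m-1/2}/C_*$ in the second. In both cases,
$$d^2\omega+(d\omega)^{2/3}\le CC_*^{-2/3}r^m.\tag{12}$$

For $g\in\mathcal G_j$, put $D=g-\sigma_j$. The excess loss of $g$ over $\sigma_j$ is
$$Z=D^2/2+\sigma_jD+\partial_jD.$$
Integration by parts gives $EZ=\|D\|_f^2/2$. The functions $\sigma_j$, $D$, $\partial_jD$, and $\partial_j^2D$ are bounded by $Cd$, so $|Z|\le Cd^2$. A second integration by parts gives
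$$\|\partial_jD\|_f^2=-E\{D(\partial_j^2D+\sigma_j\partial_jD)\}\le Cd\|D\|_f(1+\|\partial_jD\|_f).$$
Hence $\|\partial_jD\|_f^2$ and $EZ^2$ are both at most $C(d\|D\|_f+d^2\|D\|_f^2)$.

Apply Bernstein's inequality, a union bound, and Young's inequality. With probability at least $1-2p^{-2}$, for all $j$ and $g$,
$$|P_nZ-EZ|\le C\{(\omega EZ^2)^{1/2}+d^2\omega\}\le\tfrac14\|D\|_f^2+C\{d^2\omega+(d\omega)^{2/3}\}.$$
Some candidate has $\|D\|_\infty\le2d^{-m}$. Comparing its empirical loss with that of $\hat\sigma_j$ and using (12) proves the lemma. □

**Proof of Theorem 1:** *Lower bound.* Fix $\delta>0$, and choose $\eta,o,u,v$ for which the infimum in (2) exceeds $\Gamma_{st}-\delta$. Choose a type with kernel $R$ and a point $z_*$ such that $R(z_*,z_*)=\kappa^2$. Put $\xi=R(z_*,\cdot)/\kappa$. Then $\|\xi\|=1$, $|\xi|\le\kappa$, and $\xi(z_*)=\kappa$.

Build a tree with root $X$ of type $s$ and all other nodes of the chosen type. The root has $d-1$ children $z$, each joined to it by $Bu(x)\xi(z)$. Each child has $d-1$ leaves $w$, each joined to it by $B\xi(z)\xi(w)$. Each leaf has main effect $\kappa B\xi(w)$, and the other main effects are zero.

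Integrating out a leaf gives the factor
$$\Psi(z)=\int\exp[B\{\xi(z)+\kappa\}\xi(w)]\,dw.$$
This is strictly increasing in $\xi(z)\in[-\kappa,\kappa]$, because $\xi$ is nonzero with mean zero. Let $\lambda_d$ be the law with density proportional to $\Psi^{d-1}$. By continuity and full support, $\xi\to\kappa$ in probability under $\lambda_d$. The density of $X$ is therefore proportional to
$$\Big\{\int e^{Bu(x)\xi(z)}\lambda_d(dz)\Big\}^{d-1}=\exp\{\kappa Bd\,u(x)+o(d)\},$$
uniformly in $x$. Its normalizing constant is at least $\exp\{\kappa Bd\,u(x_0)-o(d)\}$, again by continuity and full support.

Build an independent tree with root $Y$ of type $t$, using $v$ in place of $u$. Let $Q_0$ be the joint law of the two trees, which have at most $2d^2$ nodes in total. On $\{\eta^o\ne0\}$, the density of $(X,Y)$ is at most $\exp\{-\kappa Bd(\Gamma_{st}-\delta)+o(d)\}$. Since $\eta^o$ is bounded, Lemma 1 gives
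$$n^*_{st}(p,d)\ge\exp\{\kappa Bd(\Gamma_{st}-\delta)-o(d)\}\log p.$$
All graphs used in this application of Lemma 1 are forests.

*Upper bound.* We analyze Algorithm 1, allowing constants to depend on $\delta$. A density (5) is determined by two sets of at most $d$ neighbors and at most $2d+3$ components. Changing each component by at most $\tau/(4d+6)$ in supremum norm changes $\log q$ by at most $\tau$. The entropy bound in Section 2.1 therefore gives
$$\log(|\mathcal N_0|+|\mathcal N_1|)\le d^C\log p.\tag{13}$$

For a pair $q_0,q_1$, put $M(z)=\iint|\psi|(q_0+q_1)\,dx\,dy\le2$. Where $\psi\ne0$, we have $\psi(q_1-q_0)\ge\tanh(c_\delta/2)(q_0+q_1)$. If the true conditional density $q$ is within distance $\tau$ of $q_1$, then $|q-q_1|\le(e^\tau-1)q_1$. Hence
$$E(T\mid z)=\frac12\iint\psi(q_1-q_0)+\iint\psi(q-q_1)\ge\frac14\tanh(c_\delta/2)M(z).$$
Also $|T|\le2$, and $E(T^2\mid z)\le2e^\tau M(z)+M(z)^2/2\le4M(z)$. By Bernstein's inequality and Lemma 2, $q_1$ fails to beat $q_0$ with probability at most
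$$\exp(-cn\,EM)\le\exp\{-c'ne^{-L(\Gamma_{st}+\delta)}\}.\tag{14}$$
If instead $q$ is within $\tau$ of $q_0$, the same argument for $-T$ bounds the probability that $q_1$ beats $q_0$ by (14).

Take a union bound over the nets and the pairs of nodes. By (13), if $n\ge d^Ce^{L(\Gamma_{st}+\delta)}\log p$ with $C$ large enough, both of the following hold with probability at least $1-1/p$:

- Whenever $\eta_{jk}\in\mathcal A_{st}$, the member of $\mathcal N_1$ nearest to the truth beats all of $\mathcal N_0$.
- Whenever $\eta_{jk}=0$, no member of $\mathcal N_1$ beats the member of $\mathcal N_0$ nearest to the truth.

Algorithm 1 then succeeds. Since $L=B_0+\kappa Bd$ and $\delta$ is arbitrary, the two bounds prove the theorem. □

**Proof of Theorem 2:** *Lower bound.* Let $l=N$ if $N$ is finite, and let $l$ be any positive integer otherwise. By (4) and rotation invariance, some $\eta\in\mathcal A_{ss}$ satisfies $|\eta^o(x,y)|\le C(|x|+|y|)^l$ on $[-\pi,\pi]^2$, with $o=(0,0)$.

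Put $b=\sqrt2\,\varepsilon$. Let $Q_0$ consist of two independent stars with centers $X,Y$ and $d-1$ leaves each. A leaf $w$ has main effect $b\cos w$ and interaction $b\cos(x-w)$ with its center $x$. This interaction has $L_2$ norm $\varepsilon$ and RKHS norm $\varepsilon/\mu_1\le B$. The main effect has norm $\varepsilon/\sqrt{\mu_1}\le B\sqrt{\mu_1}\le B_0$. The centers have zero main effects.

Each center has density proportional to $\Psi^{d-1}$, where now
$$\Psi(x)=\int e^{b\cos(x-w)+b\cos w}\,dw=\sum_{i\ge0}\frac{\{b\cos(x/2)\}^{2i}}{(i!)^2}.$$
This function has a unique, nondegenerate maximum at zero. So $e^{-Cx^2}\le\Psi(x)/\Psi(0)\le e^{-cx^2}$ on $[-\pi,\pi]$, and the density of each center is at most $C\sqrt d\,e^{-cdx^2}$. It follows that $E_{Q_0}(\eta^o)^2\le Cd^{-l}$. Lemma 1 gives $n^*_{ss}(p,d)\ge cd^l\log p$.

*Upper bound.* We analyze Algorithm 2 with halves of size $n=\lceil C_*d^{m+2}\log p\rceil$. The constant $C_*$ is chosen last.

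For $\phi\in\Phi$ we have $\|\phi-r^2(\partial_1^2+\partial_2^2)\phi\|_2\le3$. Expand $\phi$ in a Fourier series and apply the Cauchy–Schwarz inequality. Each empirical Fourier coefficient has variance at most $1/n$, so
$$E\sup_{\phi\in\Phi}|P_n\phi-E\phi|\le3\Big\{\frac1n\sum_{\nu\in\mathbb Z^2}(1+r^2|\nu|^2)^{-2}\Big\}^{1/2}\le\frac C{r\sqrt n}.$$
By the bounded difference inequality, with probability at least $1-p^{-2}$ this supremum is at most $C(r^{-1}+\sqrt{\log p})/\sqrt n\le Cr^{m+1}$ for all pairs of circular nodes.

For $\phi\in\Phi$ and $h\in\mathcal C_i$, the product $\phi h$ lies in a fixed multiple of $\Phi$. Thus, for large $d$, all the averages $P_n(\phi h)$ are within $c_1r^m/8$ of their means. Lemma 3 and Step 2 of the algorithm give
$$\min_{h\in\mathcal C_i}E(\hat\phi_ih)\ge c_1r^m/2.\tag{15}$$
Put $D_j=\hat\sigma_j-\sigma_j$. For large $C_*$ and $d$, Lemma 4 gives
$$\max_j\|D_j\|_f^2\le c_1r^m/16.\tag{16}$$
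From now on, condition on a first half for which (15) and (16) hold.

Let $h_{jk}=\partial_j\partial_k\eta_{jk}=\partial_k\sigma_j=\partial_j\sigma_k$. Expanding (8) gives the pointwise identity
$$W(\phi)f=\partial_j\partial_k(\phi f)+\partial_k(D_j\phi f)+\partial_j(D_k\phi f)+(h_{jk}+D_jD_k)\phi f.$$
The first three terms integrate to zero. Since $|\phi|\le1$, (16) implies
$$|EW(\phi)-E(\phi h_{jk})|\le\|D_j\|_f\|D_k\|_f\le c_1r^m/16.\tag{17}$$

It remains to bound the sampling error of $W$. Only one component of $\hat\sigma_j$ depends on $x_k$, so $|\partial_k\hat\sigma_j|\le C$. Hence
$$|W(\phi)|\le C(d+\hat\sigma_j^2+\hat\sigma_k^2)\le Cd^2.$$
Integration by parts gives $E\sigma_j^2=-E\partial_j\sigma_j\le Cd$ and $E\sigma_j^4=-3E(\sigma_j^2\partial_j\sigma_j)\le Cd^2$. Also $ED_j^4\le Cd^2\|D_j\|_f^2\le Cd^2$. Therefore $EW(\phi)^2\le Cd^2$.

By Bernstein's inequality, with probability at least $1-p^{-2}$, all of the at most $Ip^2$ averages in Step 3 differ from their means by at most
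$$C\Big(d\sqrt{\frac{\log p}n}+\frac{d^2\log p}n\Big)\le\frac{Cr^m}{\sqrt{C_*}}\le\frac{c_1r^m}{16}.$$

If $\eta_{jk}=0$, then by (17) every average is at most $c_1r^m/8$, and the pair is not selected. If $\eta_{jk}\in\mathcal A_{ss}$, then $h_{jk}$ lies in some $\mathcal C_i$. By (15) and (17), the corresponding average is at least $3c_1r^m/8$, and the pair is selected. Algorithm 2 thus succeeds with probability at least $1-4p^{-2}$. □

**Proof of Corollary 1:** For large $d$, Theorem 1 shows that the two inequalities imply $n\ge n^*_{st}(p,d)$ and $n<n^*_{st}(p,d)$, respectively. An estimator with the stated accuracy would yield a successful rule by selecting the pairs with $\|\hat\eta_{jk}\|_2\ge\varepsilon/2$. □
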